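# An Exact Kalman Rank Test for Output Controllability of a Linear System with Sparse Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize output controllability of a discrete-time linear time-invariant system whose input has at most $s$ nonzero entries per step, with a support that may change over time. Earlier work gave necessary conditions and sufficient conditions, with a gap between them. We show that the property is equivalent to ordinary output controllability of an explicit time-invariant system of polynomial size, so that a single Kalman rank test decides it. No assumption is made on the system matrices, and the equivalence also holds at every finite horizon. A horizon equal to the state dimension always suffices. The minimum sparsity level has an exact formula, and both this level and a shortest actuator schedule can be computed in polynomial time. We also show that every integer between the earlier bounds occurs as the minimum sparsity level, and we extend the test to supports that are independent in a given real linear matroid.

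## I. Introduction

A controller that can address only a few actuators at a time may be unable to steer the whole state of a system and yet be able to steer the outputs of interest. Joseph [1] studied this property, called *output sparse controllability*, proved necessary conditions and sufficient conditions for it, and asked for conditions that are both. A survey from October 2026 lists the question as open [2]. This paper answers it.

### A. Practical Context and Examples

The conditions of [1] agree when the zero eigenvalue of the state matrix is absent or semisimple. Nontrivial Jordan blocks at zero arise naturally in two settings.

*1) Networked control with delays:* A shared channel limits the number of commands sent per step. Transmission delays are modeled by shift registers, which add nilpotent blocks to the state matrix.

*2) Target control of directed networks:* An external agent acts on a few nodes per step in order to set the values at selected target nodes. If the network is acyclic and has no self-loops, its state matrix is nilpotent.

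### B. Related Literature

*1) Sparse controllability:* Joseph and Murthy [3] characterized controllability of the full state with sparse inputs. For outputs, the best general conditions known to us are those of [1]. We state both results in Section III-E. If the support must stay fixed over time, finding the smallest support is NP-hard [4].

*2) Actuator scheduling:* Algorithms for constructing sparse schedules are studied in [5], [6]. Matroid methods for scheduling appear in [6]–[8]. At a fixed horizon, choosing a schedule of maximum rank is an instance of the classical problems solved by Rado [9] and Edmonds [10]. We use this reduction and claim no novelty for it.

*3) Rank criteria for matching problems:* Chatterjee, Ghosh, Gurjar, Raj and Thierauf [11] recently placed bipartite matching and linear matroid intersection in NC. Building on Guruswami and Kopparty [12], they replace a Hall-type condition by the rank of one enlarged matrix, which they analyze by counting the zeros of a Wronskian-type determinant. Kopparty and Saraf [13] give a variant of the criterion. Our proof of the rank test borrows this strategy. The new point is that the enlarged matrix can be taken to be the output controllability matrix of one *time-invariant* system, which serves for all horizons at once.

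### C. Our Contributions

Section II describes the model, in which the support of the input may vary with time. Our main result, Theorem 1 in Section III, gives two exact criteria for output sparse controllability. One is an inequality on subspaces of the output space, and the other is the Kalman test for a lifted system. The theorem also shows that no more steps are needed than there are states.

We then determine the minimum sparsity level and show that the rank data used in [1] cannot determine it in general (Section III-B). Sections III-C to III-F treat complexity, other support constraints, the relation to earlier results, and input design.

*Notation:* For a matrix $B$, we write $B_j$ for its $j$th column, $B_{\mathcal S}$ for the submatrix with column indices in $\mathcal S$, and $\operatorname{CS}(B)$ for its column space. The orthogonal complement of a subspace $\mathcal Z\subseteq\mathbb R^n$ is $\mathcal Z^\perp$. The space of stacked vectors $(z_1,\dots,z_d)$ with all $z_a\in\mathcal Z$ is $\mathcal Z^d$.

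## II. Output Sparse Controllability

Let $A\in\mathbb R^{N\times N}$, $B\in\mathbb R^{N\times m}$ and $C\in\mathbb R^{n\times N}$ define the system
$$x_k=Ax_{k-1}+Bu_k,\qquad y_k=Cx_k. \tag{1}$$
Fix an integer $1\le s\le m$, and call a vector *$s$-sparse* if it has at most $s$ nonzero entries. The system is *output $s$-sparse controllable* if, for every $x_0\in\mathbb R^N$ and $y_f\in\mathbb R^n$, there are an integer $K\ge1$ and $s$-sparse inputs $u_1,\dots,u_K$ with $y_K=y_f$. We add "in $K$ steps" if the same $K$ works for all $x_0$ and $y_f$.

Solving (1) gives
$$y_K=CA^Kx_0+\sum_{k=0}^{K-1}CA^kB\,u_{K-k}. \tag{2}$$
We call the index $k$ in (2) the *lag*. A *schedule* of length $K$ is a sequence $\mathcal S_0,\dots,\mathcal S_{K-1}$ of subsets of $\{1,\dots,m\}$, each of size at most $s$. The set $\mathcal S_k$ lists the entries of $u_{K-k}$ that may be nonzero. The *output space* of the schedule is
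$$\operatorname{span}\{CA^kB_j:\ 0\le k<K,\ j\in\mathcal S_k\}.$$
Let $\rho_K$ be the largest dimension of such a space. It is nondecreasing in $K$.

Countably many proper subspaces cannot cover $\mathbb R^n$, since each has measure zero. Hence, by (2), the system is output $s$-sparse controllable in $K$ steps if and only if $\rho_K=n$. For the same reason, it is output $s$-sparse controllable if and only if $\rho_K=n$ for some $K$. This criterion ranges over all horizons and over exponentially many schedules. The next section replaces it by one rank condition.

## III. Necessary and Sufficient Conditions

Following [1], we put
$$W=\begin{bmatrix}A^{N-1}B&\cdots&AB&B\end{bmatrix},\qquad R_i=\operatorname{Rank}(CA^iW)-\operatorname{Rank}(CA^{i+1}W). \tag{3}$$

Our criteria use two further objects. First, a lag $k\ge0$ is *active* for a subspace $\mathcal Z\subseteq\mathbb R^n$ if $z^{\mathsf T}CA^kB\neq0$ for some $z\in\mathcal Z$. Let $\tau_K(\mathcal Z)$ be the number of active lags below $K$. Let $\tau(\mathcal Z)$ be the total number of active lags, which may be infinite.

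Second, set
$$h=\lceil n/s\rceil,\qquad L=(s+1)mh,\qquad d=hL,\qquad p=sd+L. \tag{4}$$
The *lifted system* $(\hat A,\hat B,\hat C)$ has $Nd$ states, $p$ inputs and $nd$ outputs. Its state and output matrices are
$$\hat A=\operatorname{diag}(2A,\,2^2A,\dots,2^dA),\qquad \hat C=\operatorname{diag}(C,\dots,C). \tag{5}$$
Its input matrix is block Hankel, with $N\times1$ blocks
$$\hat B_{a,b}=\frac1{a+b}\sum_{j=1}^m(2j-1)^{a+b}B_j,\qquad 1\le a\le d,\quad 1\le b\le p. \tag{6}$$
We write $\hat W^{(K)}=\begin{bmatrix}\hat A^{K-1}\hat B&\cdots&\hat A\hat B&\hat B\end{bmatrix}$.

**Theorem 1.** *For every system (1) and every integer $1\le s\le m$, the following are equivalent.*

*(a) The system is output $s$-sparse controllable.*

*(b) The system is output $s$-sparse controllable in $N$ steps.*

*(c) Every subspace $\mathcal Z\subseteq\mathbb R^n$ satisfies $\dim\mathcal Z\le s\,\tau(\mathcal Z)$.*

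*(d) $\operatorname{Rank}(\hat C\hat W^{(N)})=nd$.*

*(e) The lifted system is output controllable with unconstrained inputs.*

*Moreover, $\rho_K=\rho_N$ for all $K\ge N$, and for every $K\ge1$,*
$$\rho_K=\min_{\mathcal Z}\big\{n-\dim\mathcal Z+s\,\tau_K(\mathcal Z)\big\}=\left\lfloor\frac{\operatorname{Rank}(\hat C\hat W^{(K)})}{d}\right\rfloor, \tag{7}$$
*where the minimum is over all subspaces of $\mathbb R^n$.*

*Proof.* See Appendix A. ∎

### A. Geometric Intuition

*1) The subspace condition:* The projection of $y_K$ onto $\mathcal Z$ depends only on the inputs at the active lags. Each such lag supplies at most $s$ free parameters, so $\dim\mathcal Z\le s\tau(\mathcal Z)$ is necessary. Theorem 1 says that there is no other obstruction.

*2) The lifted system:* The lift consists of $d$ rescaled copies of the plant that share $p$ inputs. It therefore has $p/d=s+1/h$ inputs per copy. A subspace that violates (c) has fewer than $h$ active lags, so the surplus of $1/h$ per lag cannot make up a whole missing dimension. The harder direction is that, when there is no obstruction, this surplus rules out any accidental loss of rank for the fixed coefficients in (5) and (6).

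Condition (c) explains the two examples that separate the bounds in [1]. Below, $e_i$ is the $i$th unit vector.

**Example 1.** In [1, Example 1], $n=3$, and the nonzero matrices $CA^kB$ are
$$CB=[e_1\ \ e_1],\qquad CAB=[e_2\ \ e_3],\qquad CA^2B=[e_1\ \ 0].$$
The plane spanned by $e_2$ and $e_3$ has only one active lag. So $s=1$ fails, although it passes the necessary test of [1].

**Example 2.** In [1, Example 2], $n=2$, and the nonzero matrices $CA^kB$ are
$$CB=[e_1\ \ e_1],\qquad CAB=[e_1\ \ e_2].$$
Every line has an active lag, and $\mathbb R^2$ has two. So $s=1$ works, although it fails the sufficient test of [1].

### B. Minimum Sparsity

For an output controllable system, let $s^*$ be the least $s\ge1$ for which it is output $s$-sparse controllable.

**Corollary 1.** *If $\operatorname{Rank}(CW)=n$, then*
$$s^*=\max_{\mathcal Z\neq\{0\}}\left\lceil\frac{\dim\mathcal Z}{\tau_N(\mathcal Z)}\right\rceil. \tag{8}$$

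*Proof.* See Appendix C. ∎

The main theorem of [1] confines $s^*$ to an interval computed from the numbers $R_i$. The next result shows that no part of this interval can be discarded on the basis of these numbers.

**Theorem 2.** *Let $r_0,\dots,r_{\nu-1}$ be integers in $[0,m]$ with sum $n\ge1$. There is a pair $(A,B)$ with $\nu m$ states and $m$ inputs that has the following property. For every integer $s$ with*
$$\max_{0\le i<\nu}\frac{r_0+\dots+r_i}{i+1}\le s\le\max_{0\le i<\nu}r_i, \tag{9}$$
*some matrix $C$ with $n$ rows gives an output controllable system with $R_i=r_i$ for $i<\nu$, $R_i=0$ for $i\ge\nu$, and $s^*=s$.*

*Proof.* See Appendix D. ∎

For instance, take $m=\nu=n$ and $(r_i)=(0,\dots,0,n)$, so that $N=n^2$. Then systems with the same $A$, $B$ and $R_i$ realize every value of $s^*$ from $1$ to $\sqrt N$. Each bound of [1] can thus be off by a factor of $\sqrt N$.

### C. Computational Complexity

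The matrix in condition (d) has size $nd\times Np$, which is polynomial in $N$, $m$ and $n$. For rational data its entries have polynomial bit length, so (d) is a polynomial-time test. The entries vary widely in magnitude, and the test is intended for exact arithmetic. The first equality in (7) leads to an algorithm that uses only the matrices $CA^kB$ and also returns a certificate.

**Corollary 2.** *A deterministic algorithm decides output $s$-sparse controllability with a number of arithmetic operations and comparisons polynomial in $N$, $m$ and $n$. For rational data it has polynomial bit complexity. It returns either a shortest schedule with output space $\mathbb R^n$ or a subspace that violates (c). For an output controllable system, $s^*$ can also be computed in polynomial time.*

*Proof.* See Appendix C. ∎

### D. Additional Insights

*1) Number of steps:* By (7), the least number of steps needed with $s$-sparse inputs equals the least number needed by the lifted system with unconstrained inputs.

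The bound $N$ in (b) is sharp. A scalar delay line with $N$ states has $CA^kB=0$ for $k<N-1$ and $CA^{N-1}B=1$, so it needs $N$ steps although $n=1$. In particular, the horizon $n$ used for input design in the arXiv version of [1] can be too short.

*2) Structured supports:* The method also handles constraints other than a bound on the size of the support. Let $\Gamma$ be a real matrix with $m$ nonzero columns. Call a support $\mathcal S$ *admissible* if the columns of $\Gamma_{\mathcal S}$ are linearly independent. For example, a block diagonal $\Gamma$ with Vandermonde blocks gives each group of actuators its own budget. Define
$$\mathcal J_k(\mathcal Z)=\{j:\ CA^kB_j\notin\mathcal Z^\perp\},\qquad \kappa_K(\mathcal Z)=\sum_{0\le k<K}\operatorname{Rank}\big(\Gamma_{\mathcal J_k(\mathcal Z)}\big), \tag{10}$$
where $K=\infty$ is allowed.

**Theorem 3.** *Theorem 1 holds for inputs and schedules with admissible supports, after the following changes. Replace $s\tau_K$ by $\kappa_K$ and $s\tau$ by $\kappa_\infty$. In the lifted system, take $d=2mn^2$, $p=d+2mn$, and*
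$$\hat B_{a,b}=\frac1{a+b}\sum_{j=1}^m(2j-1)^{a+b}B_j\Gamma_j^{\mathsf T},\qquad 1\le a\le d,\quad 1\le b\le p.$$

*Proof.* See Appendix E. ∎

*3) Block supports:* Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test covers all families of supports.

**Proposition 1.** *Suppose that the actuators are partitioned into triples and that only one triple may be used per step. Deciding output controllability under this constraint is NP-hard, even when $A$, $B$ and $C$ have entries in $\{0,1\}$.*

*Proof.* See Appendix F. ∎

### E. Comparison with Existing Results

*1) Earlier conditions for output sparse controllability:*

**Theorem A** ([1, Theorem 1]). *If (1) is output $s$-sparse controllable, then*
$$\operatorname{Rank}(CW)=n\quad\text{and}\quad s\ge\max_{0\le i<N}\frac{R_0+\dots+R_i}{i+1}. \tag{11}$$
*It is output $s$-sparse controllable if*
$$\operatorname{Rank}(CW)=n\quad\text{and}\quad s\ge\min\Big\{m,\max_{0\le i<N}R_i\Big\}. \tag{12}$$

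Both parts follow from condition (c). Let $\mathcal U_i$ be the left null space of $CA^iW$. By the Cayley–Hamilton theorem, it consists of the vectors $z$ with $z^{\mathsf T}CA^kB=0$ for all $k\ge i$. These spaces increase with $i$ and are constant from $i=N$ on. They satisfy
$$\tau(\mathcal U_i)\le i,\qquad \dim\mathcal U_{i+1}-\dim\mathcal U_i=R_i\le m,$$
where the last bound holds because $\mathcal U_i$ is cut out of $\mathcal U_{i+1}$ by $m$ equations. Thus (11) is exactly condition (c) restricted to the spaces $\mathcal U_0,\dots,\mathcal U_N$.

Now assume (12), so that $\mathcal U_0=\{0\}$ and all $R_i\le s$. If $\tau(\mathcal Z)$ is finite, then $\mathcal Z\subseteq\mathcal U_N$. The increment $\dim(\mathcal Z\cap\mathcal U_{i+1})-\dim(\mathcal Z\cap\mathcal U_i)$ is at most $R_i$, and it is zero unless lag $i$ is active for $\mathcal Z$. Summing over $i$ gives $\dim\mathcal Z\le s\tau(\mathcal Z)$.

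*2) Controllability of the state:*

**Theorem B** ([3, Theorem 1]). *For $C=I$, the system is output $s$-sparse controllable if and only if $\operatorname{Rank}(W)=N$ and $s\ge N-\operatorname{Rank}(A)$.*

In our terms, only the two subspaces $\mathcal U_0$ and $\mathcal U_1$ need to be checked when $C=I$. Example 1 shows that, for a general $C$, even the whole chain $(\mathcal U_i)$ can miss the obstruction.

### F. Design of Sparse Control Inputs

Suppose that the conditions of Theorem 1 hold. Corollary 2 provides the least horizon $K\le N$ and $n$ pairs $(k,j)$, at most $s$ per lag, whose columns $CA^kB_j$ form an invertible matrix $V$. Place the entry of
$$V^{-1}\big(y_f-CA^Kx_0\big)$$
indexed by $(k,j)$ in position $j$ of $u_{K-k}$, and set all other input entries to zero. By (2), this gives $y_K=y_f$. The same schedule serves all $x_0$ and $y_f$, and it uses at most $n$ nonzero input entries in total.

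## IV. Conclusion

Output controllability with sparse inputs of time-varying support is equivalent to ordinary output controllability of an explicit lifted system. Its only obstructions are output subspaces with too few active lags. This closes the gap left in [1] and gives the minimum sparsity level and a shortest schedule in polynomial time. We do not know how far the number of copies in the lift can be reduced, or whether a well-conditioned lift exists. Sign and energy constraints on the inputs are not treated here.

## Appendix A: Proof of Theorem 1

The proof uses two lemmas. The first is the matroid intersection theorem.

**Lemma 1** ([10]; see also [14, Ch. 41]). *Let $\mu_1$ and $\mu_2$ be the rank functions of two matroids on a finite set $\mathcal E$. The largest size of a common independent set equals*
$$\min_{\mathcal F\subseteq\mathcal E}\{\mu_1(\mathcal F)+\mu_2(\mathcal E\setminus\mathcal F)\}.$$
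*A largest common independent set and a minimizing $\mathcal F$ can be found in polynomial time, given independence tests for both matroids.*

The second is the zero-counting estimate behind the lift.

**Lemma 2.** *Let $\theta_1,\dots,\theta_\sigma$ be distinct positive numbers, where $\sigma\ge1$. Let $c_1,\dots,c_d\in\mathbb R^\sigma$ span a space of dimension at most $\ell$, and suppose that each coordinate is nonzero in at least one $c_a$. Define a vector function $f$ by*
$$f_i(x)=\sum_{a=1}^d\frac{\theta_i^{\,x+a}}{x+a}\,c_{a,i},\qquad 1\le i\le\sigma.$$
*If $f(1),\dots,f(p)$ lie in a subspace of $\mathbb R^\sigma$ of codimension at least $t\ge1$, then*
$$t\,(p-\sigma+1)<\ell\,(d+\sigma-1). \tag{13}$$

*Proof.* See Appendix B. ∎

The argument has five steps:

- Step A proves the first equality in (7).
- Step B shows that $\rho_K=\rho_N$ for $K\ge N$.
- Step C shows that $\operatorname{Rank}(\hat C\hat W^{(K)})<(\rho_K+1)d$.
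- Step D shows that $\operatorname{Rank}(\hat C\hat W^{(K)})\ge\rho_Kd$, which completes (7).
- Step E deduces the equivalence of (a)–(e).

### A. The Subspace Formula

Fix a subspace $\mathcal Z$ and a schedule of length $K$. The scheduled columns at inactive lags lie in $\mathcal Z^\perp$, and there are at most $s\tau_K(\mathcal Z)$ other scheduled columns. Hence
$$\rho_K\le n-\dim\mathcal Z+s\tau_K(\mathcal Z).$$

To find a subspace that attains equality, let $\mathcal E_k=\{k\}\times\{1,\dots,m\}$ and $\mathcal E=\bigcup_{0\le k<K}\mathcal E_k$. Consider the linear matroid and the partition matroid with rank functions
$$\mu_1(\mathcal F)=\dim\operatorname{span}\{CA^kB_j:(k,j)\in\mathcal F\},\qquad \mu_2(\mathcal F)=\sum_{0\le k<K}\min\{s,|\mathcal F\cap\mathcal E_k|\}.$$
Their largest common independent set has size $\rho_K$. By Lemma 1, some $\mathcal F$ satisfies $\rho_K=\mu_1(\mathcal F)+\mu_2(\mathcal E\setminus\mathcal F)$.

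Let $\mathcal T=\{k<K:|\mathcal E_k\setminus\mathcal F|\ge s\}$. Let $\mathcal Z$ be the orthogonal complement of the sum of the spaces $\operatorname{CS}(CA^kB)$ with $k<K$ and $k\notin\mathcal T$. Then $\tau_K(\mathcal Z)\le|\mathcal T|$, and
$$n-\dim\mathcal Z\le\mu_1(\mathcal F)+\sum_{k<K,\ k\notin\mathcal T}|\mathcal E_k\setminus\mathcal F|=\rho_K-s|\mathcal T|.$$
So $n-\dim\mathcal Z+s\tau_K(\mathcal Z)\le\rho_K$, as required.

### B. The Horizon $N$ Suffices

We use a chain of cyclic subspaces, a classical device in controllability theory. The space $\mathcal X=\operatorname{CS}(W)$ is $A$-invariant and is spanned by the vectors $A^kB_j$ with $k\ge0$. Let $\nu\ge0$ be the least integer with $A^{\nu+1}\mathcal X=A^\nu\mathcal X$, and let $q=\dim A^\nu\mathcal X$. The dimension of $A^i\mathcal X$ drops at each of the first $\nu$ steps, so $\nu+q\le N$. Also, $A$ is bijective on $A^\nu\mathcal X$.

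For $0\le j\le m$, put
$$\mathcal X_j=\operatorname{span}\{A^kB_l:\ k\ge\nu,\ 1\le l\le j\},\qquad q_j=\dim\mathcal X_j.$$
These are $A$-invariant subspaces of $\mathcal X_m=A^\nu\mathcal X$. Hence $A$ is bijective on each of them, and so on each quotient $\mathcal X_j/\mathcal X_{j-1}$.

This quotient is spanned by the classes of $A^\nu B_j,A^{\nu+1}B_j,\dots$, so the first $q_j-q_{j-1}$ of these classes form a basis. Applying $A^{q_{j-1}}$ shows that the classes of
$$A^kB_j,\qquad \nu+q_{j-1}\le k<\nu+q_j, \tag{14}$$
also form a basis. Taken over all $j$, the vectors (14) therefore span $A^\nu\mathcal X$. They use exactly one column at each of the lags $\nu,\dots,\nu+q-1$.

Now take any schedule of length $K\ge N$. Keep its sets at the lags below $\nu$, use the singletons given by (14) at the next $q$ lags, and use empty sets at any remaining lags below $N$. The new schedule has length $N$. Its output space contains $CA^\nu\mathcal X$, which contains every discarded column. Hence $\rho_N\ge\rho_K$, and equality follows from monotonicity.

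### C. Upper Bound on the Lifted Rank

Let $z=(z_1,\dots,z_d)$ with $z_a\in\mathbb R^n$. Define
$$\theta_{k,j}=2^k(2j-1),\qquad f_{k,j}(x)=\sum_{a=1}^d\frac{\theta_{k,j}^{\,x+a}}{x+a}\,z_a^{\mathsf T}CA^kB_j. \tag{15}$$
The numbers $\theta_{k,j}$ are distinct, because a positive integer is the product of a power of two and an odd number in only one way. By (5) and (6), entry $b$ of the row vector $z^{\mathsf T}\hat C\hat A^k\hat B$ is
$$\sum_{a=1}^d\sum_{j=1}^m\frac{2^{ak}(2j-1)^{a+b}}{a+b}\,z_a^{\mathsf T}CA^kB_j=2^{-bk}\sum_{j=1}^mf_{k,j}(b). \tag{16}$$

If $\rho_K=n$, the upper bound holds because $\hat C\hat W^{(K)}$ has $nd$ rows. Otherwise, Step A gives a subspace $\mathcal Z$ such that, with $t=\tau_K(\mathcal Z)$,
$$\dim\mathcal Z-st=n-\rho_K\ge1.$$
Then $st<n$, so $t<h$ and $tL<d$.

For $z\in\mathcal Z^d$, the entries (16) vanish at all inactive lags. Thus $z^{\mathsf T}\hat C\hat W^{(K)}=0$ imposes at most $tp$ linear equations on $\mathcal Z^d$. The left null space of $\hat C\hat W^{(K)}$ therefore has dimension at least
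$$d\dim\mathcal Z-tp=(n-\rho_K)d-tL>(n-\rho_K-1)d.$$
This gives $\operatorname{Rank}(\hat C\hat W^{(K)})<(\rho_K+1)d$.

### D. Lower Bound on the Lifted Rank

Choose a schedule of length $K$ whose output space $\mathcal Y$ has dimension $\rho_K$. It is enough to show that the map $z\mapsto z^{\mathsf T}\hat C\hat W^{(K)}$ is injective on $\mathcal Y^d$.

Suppose that a nonzero $z\in\mathcal Y^d$ is mapped to zero. Put $\mathcal Z=\operatorname{span}\{z_1,\dots,z_d\}\subseteq\mathcal Y$ and $\ell=\dim\mathcal Z\ge1$. No nonzero vector of $\mathcal Y$ is orthogonal to all the scheduled columns. On the other hand, $\mathcal Z$ is orthogonal to all but at most $s\tau_K(\mathcal Z)$ of them. Hence
$$\ell\le s\,\tau_K(\mathcal Z). \tag{17}$$

By (17), we can choose a set $\mathcal T$ of exactly $t=\lceil\ell/s\rceil\le h$ active lags below $K$. Let
$$\mathcal I=\{(k,j):\ k\in\mathcal T,\ CA^kB_j\notin\mathcal Z^\perp\},\qquad \sigma=|\mathcal I|\le mh.$$
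We apply Lemma 2 with coordinates indexed by $\mathcal I$, with the numbers $\theta_{k,j}$, and with
$$c_a=\big(z_a^{\mathsf T}CA^kB_j\big)_{(k,j)\in\mathcal I}.$$
The $c_a$ are the images of the $z_a$ under one linear map, so they span a space of dimension at most $\ell$. By the definition of $\mathcal I$, each coordinate is nonzero in some $c_a$. The function $f$ of the lemma has the components (15).

If $k\in\mathcal T$ and $(k,j)\notin\mathcal I$, then $f_{k,j}$ is identically zero. So the vanishing of (16) gives
$$\sum_{j:\,(k,j)\in\mathcal I}f_{k,j}(b)=0\qquad(k\in\mathcal T,\ 1\le b\le p).$$
These $t$ sums involve disjoint nonempty sets of coordinates. Hence $f(1),\dots,f(p)$ lie in a subspace of codimension $t$. Lemma 2 and the bound $\ell\le st$ now give
$$t(p-\sigma+1)<st(d+\sigma-1).$$
It follows that
$$p<sd+(s+1)(\sigma-1)<sd+L=p,$$
a contradiction. Thus $\operatorname{Rank}(\hat C\hat W^{(K)})\ge\rho_Kd$.

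### E. Equivalence of the Conditions

By Section II, (a) says that $\rho_K=n$ for some $K$, and (b) says that $\rho_N=n$. These are equivalent by Step B.

By (7), $\rho_K=n$ holds if and only if $\operatorname{Rank}(\hat C\hat W^{(K)})=nd$. The case $K=N$ shows that (b) is equivalent to (d). Condition (e) says that this rank equals $nd$ for some $K$, so it is equivalent to (a).

If (b) holds, then (7) gives $\dim\mathcal Z\le s\tau_N(\mathcal Z)\le s\tau(\mathcal Z)$ for every $\mathcal Z$. This is (c).

Finally, suppose that (a) fails, and take $K=nN$. By Step A, some $\mathcal Z$ satisfies $s\tau_K(\mathcal Z)<\dim\mathcal Z\le n$. Split the lags below $K$ into $n$ blocks of $N$ consecutive lags. Since $\tau_K(\mathcal Z)<n$, some block contains no active lag. By the Cayley–Hamilton theorem, no later lag is active either. Hence $\tau(\mathcal Z)=\tau_K(\mathcal Z)$, and $\mathcal Z$ violates (c). ∎

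## Appendix B: Proof of Lemma 2

We compare the zeros and poles of a discrete Wronskian, in the spirit of [11], [12]. The right side of (13) is positive, so we may assume that $p\ge\sigma$. Regard $x$ as a complex variable, with $\theta_i^x=\exp(x\ln\theta_i)$, and form the square matrix
$$F(x)=\begin{bmatrix}f(x)&f(x+1)&\cdots&f(x+\sigma-1)\end{bmatrix}.$$

*The determinant has fewer zeros than poles.* Write $f_i(x)=\theta_i^xg_i(x)$, where
$$g_i(x)=\sum_{a=1}^d\frac{\theta_i^ac_{a,i}}{x+a}.$$
Each $g_i$ is a rational function that vanishes at infinity. It is nonzero because some $c_{a,i}$ is nonzero. We have
$$\det F(x)=(\theta_1\cdots\theta_\sigma)^x\Delta(x),\qquad \Delta(x)=\det\big[\theta_i^{\,l}g_i(x+l)\big]_{1\le i\le\sigma,\ 0\le l<\sigma}.$$
As $x\to\infty$, each ratio $g_i(x+l)/g_i(x)$ tends to $1$. So $\Delta(x)/\prod_ig_i(x)$ tends to the Vandermonde determinant $\det[\theta_i^{\,l}]$, which is nonzero.

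Thus $\Delta$ is a nonzero rational function that vanishes at infinity. It has strictly fewer zeros than poles in $\mathbb C$, counted with multiplicity. The same holds for $\det F$, because the exponential factor has no zeros or poles.

*Counting poles.* The function $f$ has at most simple poles, located at $-1,\dots,-d$, and its residue at $-a$ is $c_a$. So the entries of $F$ have at most simple poles, located at $-1,\dots,-(d+\sigma-1)$.

Choose a constant invertible matrix $P$ in which all but at most $\ell$ rows annihilate every $c_a$. The corresponding rows of $PF$ are entire. Each pole of $\det F$ therefore has order at most $\ell$, and the total order is at most $\ell(d+\sigma-1)$.

*Counting zeros.* Choose a constant invertible matrix $Q$ whose first $t$ rows annihilate $f(1),\dots,f(p)$. At each of the points $x=1,\dots,p-\sigma+1$, the matrix $QF$ is holomorphic and its first $t$ rows vanish. So $\det F$ has a zero of order at least $t$ at each of these points, and the total order is at least $t(p-\sigma+1)$.

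Comparing the two counts proves (13). ∎

## Appendix C: Proofs of Corollaries 1 and 2

If $\operatorname{Rank}(CW)=n$, then $\tau_N(\mathcal Z)\ge1$ for every nonzero $\mathcal Z$, and the level $s=m$ works. By Theorem 1(b) and (7), a level $s$ works if and only if $s\ge\dim\mathcal Z/\tau_N(\mathcal Z)$ for all nonzero $\mathcal Z$. This proves Corollary 1.

For Corollary 2, apply the algorithm of Lemma 1 to the matroids of Step A, for $K=1,\dots,N$. Independence is tested by Gaussian elimination in the first matroid and by counting in the second. The first $K$ with $\rho_K=n$ gives a shortest schedule.

If there is no such $K$, the system is not output $s$-sparse controllable, by Step B. In that case, run the algorithm once more with $K=nN$. Step A converts the minimizing set $\mathcal F$ into a subspace, and Step E shows that this subspace violates (c).

Repeating the procedure for $s=1,\dots,m$ gives $s^*$. For rational data, the matrices $CA^kB$ with $k<nN$ have entries of polynomial bit length, and Gaussian elimination has polynomial bit complexity. ∎

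## Appendix D: Proof of Theorem 2

Let $(A,B)$ be the shift register with $\nu$ stages of width $m$, so that
$$\begin{bmatrix}B&AB&\cdots&A^{\nu-1}B\end{bmatrix}=I,\qquad A^\nu=0.$$
Write $C=\begin{bmatrix}M^{(0)}&\cdots&M^{(\nu-1)}\end{bmatrix}$, with blocks of size $n\times m$. Then $CA^kB=M^{(k)}$ for $k<\nu$, and $CA^kB=0$ for $k\ge\nu$.

Partition the row indices into groups $\mathcal G_0,\dots,\mathcal G_{\nu-1}$ with $|\mathcal G_i|=r_i$. By (9), we can choose an index $i^*$ and a set $\mathcal P\subseteq\mathcal G_{i^*}$ of size $s$. Let $\mathcal L$ be the linear space of matrices $C$ that satisfy two conditions:

- the rows of $M^{(k)}$ in $\mathcal G_i$ are zero whenever $k>i$;
- the rows of $M^{(k)}$ in $\mathcal P$ are zero whenever $k\ne i^*$.

For every $C\in\mathcal L$, the coordinate subspace indexed by $\mathcal P$ has dimension $s$ and at most one active lag. By Theorem 1(c), no sparsity level below $s$ works. It remains to find $C\in\mathcal L$ that has the prescribed $R_i$ and for which the level $s$ works.

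*The ranks.* The rows of $M^{(i)}$ in $\mathcal G_i$ are unconstrained in $\mathcal L$, and $r_i\le m$. Let $\phi(C)$ be the product, over $i$, of the minors of $M^{(i)}$ on the rows $\mathcal G_i$ and the first $r_i$ columns. Empty minors equal $1$. Then $\phi$ is a nonzero polynomial on $\mathcal L$. When $\phi(C)\ne0$, block triangularity gives
$$\operatorname{Rank}(CA^iW)=\operatorname{Rank}\begin{bmatrix}M^{(i)}&\cdots&M^{(\nu-1)}\end{bmatrix}=r_i+\dots+r_{\nu-1}.$$
So the system is output controllable and has the prescribed $R_i$.

*The schedule.* Assign the rows in $\mathcal P$ to the positions $(i^*,1),\dots,(i^*,s)$. List the other rows in order of their group index. List the positions $(k,j)$ with $0\le k<\nu$, $k\ne i^*$ and $1\le j\le s$ in order of lag. Assign the listed rows to the listed positions in order.

By (9), the number of listed rows in $\mathcal G_0\cup\dots\cup\mathcal G_i$ is at most $s(i+1)$ when $i<i^*$, and at most $si$ when $i\ge i^*$. In both cases this bound is the number of listed positions with lag at most $i$. So every row in $\mathcal G_i$ receives a position with lag at most $i$.

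For each row, put a $1$ in column $j$ of $M^{(k)}$, where $(k,j)$ is its assigned position, and put zeros elsewhere. The resulting matrix lies in $\mathcal L$, and its minor on the $n$ assigned columns is $\pm1$. This minor is therefore a nonzero polynomial $\psi$ on $\mathcal L$. Whenever $\psi(C)\ne0$, the assigned positions form a schedule with output space $\mathbb R^n$.

The product $\phi\psi$ is a nonzero polynomial on $\mathcal L$, and any $C$ at which it does not vanish has all the required properties. ∎

## Appendix E: Proof of Theorem 3

We give the changes to each step of Appendix A. An admissible support contains at most $\operatorname{Rank}(\Gamma_{\mathcal J_k(\mathcal Z)})$ elements of $\mathcal J_k(\mathcal Z)$. So a schedule of length $K$ has at most $\kappa_K(\mathcal Z)$ columns outside $\mathcal Z^\perp$. Since $\Gamma$ has no zero column, singletons are admissible, and each active lag contributes at least $1$ to the sum in (10).

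*Step A.* The count above gives $\rho_K\le n-\dim\mathcal Z+\kappa_K(\mathcal Z)$. For the converse, apply Lemma 1 with the same $\mu_1$ and with
$$\mu_2(\mathcal F)=\sum_{0\le k<K}\operatorname{Rank}\big(\Gamma_{\{j:\,(k,j)\in\mathcal F\}}\big).$$
For a minimizing $\mathcal F$, let $\mathcal Z$ be the orthogonal complement of the span of the columns indexed by $\mathcal F$. Then $n-\dim\mathcal Z=\mu_1(\mathcal F)$ and $\kappa_K(\mathcal Z)\le\mu_2(\mathcal E\setminus\mathcal F)$. So this $\mathcal Z$ attains equality.

*Step B* introduces only singletons and empty supports, and is unchanged.

*Step C.* In place of (16), block $b$ of $z^{\mathsf T}\hat C\hat A^k\hat B$ is
$$2^{-bk}\sum_{j=1}^mf_{k,j}(b)\,\Gamma_j^{\mathsf T}. \tag{18}$$
For $z\in\mathcal Z^d$, only the indices $j\in\mathcal J_k(\mathcal Z)$ contribute. Hence the image of $\mathcal Z^d$ under $z\mapsto z^{\mathsf T}\hat C\hat W^{(K)}$ has dimension at most $p\,\kappa_K(\mathcal Z)$.

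If $\rho_K<n$, a minimizing $\mathcal Z$ has $\kappa_K(\mathcal Z)<n$. The left null space then has dimension at least
$$d\dim\mathcal Z-p\,\kappa_K(\mathcal Z)=(n-\rho_K)d-2mn\,\kappa_K(\mathcal Z)>(n-\rho_K-1)d.$$

*Step D.* In place of (17), we have $\ell\le\kappa_K(\mathcal Z)$. Choose a set $\mathcal T$ of at most $\ell$ active lags below $K$ whose contributions to $\kappa_K(\mathcal Z)$ sum to at least $\ell$. Define $\mathcal I$, $c_a$ and $f$ as before, so that $\sigma\le mn$.

The vanishing of (18) for $k\in\mathcal T$ places $f(1),\dots,f(p)$ in a subspace of codimension $\sum_{k\in\mathcal T}\operatorname{Rank}(\Gamma_{\mathcal J_k(\mathcal Z)})\ge\ell$. Lemma 2 with $t=\ell$ gives $p<d+2(\sigma-1)<p$, a contradiction.

*Step E.* If $\kappa_{nN}(\mathcal Z)<\dim\mathcal Z$, then fewer than $n$ lags below $nN$ are active. As before, no later lag is active, so $\kappa_\infty(\mathcal Z)=\kappa_{nN}(\mathcal Z)$. The other implications are unchanged. ∎

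## Appendix F: Proof of Proposition 1

We reduce from exact cover by 3-sets, which is NP-complete [15]. An instance consists of triples $\mathcal T_1,\dots,\mathcal T_g\subseteq\{1,\dots,3\nu\}$, and asks whether $\nu$ of them cover this set.

Take the shift register of Appendix D with $m=3g$ and $n=3\nu$. Set
$$M^{(k)}=\begin{bmatrix}I_{\mathcal T_1}&\cdots&I_{\mathcal T_g}\end{bmatrix}\qquad(0\le k<\nu),$$
where $I$ is the $n\times n$ identity matrix, and group the actuators into consecutive triples.

Only the $\nu$ lags below $\nu$ affect the output, and each contributes the coordinate vectors of at most one triple. So some schedule has output space $\mathbb R^n$ if and only if an exact cover exists. As in Section II, the existence of such a schedule is equivalent to output controllability under the constraint. ∎
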